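# Ky Fan minimax inequalities for cone-concave mappings into Banach lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the Ky Fan minimax inequality, written with the order infimum and supremum, holds in a Dedekind complete Banach lattice. The mappings considered are order bounded, cone-concave in the first variable, and norm continuous in the second. The inequality holds on all compact convex sets if and only if the lattice is atomic. It holds on all finite-dimensional ones if and only if the real lattice homomorphisms separate points. For $L^p[0,1]$, $1\le p<\infty$, where both conditions fail, we find the exact smoothness that restores it in each finite dimension. We apply the results to variational inequalities and to approximate fixed points of random fields.

*2020 Mathematics Subject Classification.* Primary 49J35; Secondary 46B42, 46E35, 47H10.

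*Keywords.* minimax inequality, strongly minihedral cone, Banach lattice, modulus of smoothness.

## 1. Introduction and preliminaries

Fan's minimax inequality [7] states that $\min_y\sup_x f(x,y)\le\sup_x f(x,x)$ when $x$ and $y$ range over a compact convex set and the real function $f$ is quasiconcave in $x$ and lower semicontinuous in $y$. It is a standard source of existence theorems for equilibria, variational inequalities, and fixed points, and much work has gone into versions with values in an ordered space.

Ferro [8] and Li and Wang [14] proved vector minimax theorems in terms of minimal and maximal points, and Zhang and Li [19] treated set-valued mappings. Drapeau et al. [5] proved a Brouwer theorem, and Guo, Mu, and Tu [10] a minimax inequality, in $L^0$-modules. There the arguments are themselves random and can be pasted along measurable partitions. C.-L. Zhang [18] kept an ordinary compact convex set $X_0$ and used the order supremum given by a strongly minihedral cone. With hypotheses on a self-segment-dense set in the sense of László and Viorel [13], Theorem 2.1 of [18] gives a point $y_0$ such that

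$$\sup_{x\in X_0}F(x,y_0)\le\sup_{x\in X_0}F(x,x).\tag{1.1}$$

That theorem assumes proper cone-quasiconcavity, which excludes even the linear map $x\mapsto(x,-x)$. Ordinary cone-concavity is not enough for (1.1): if $F(x,y)=(x-y,y-x)\in\mathbb R^2$ on $[0,1]$, then $\sup_xF(x,y)=(1-y,y)$ and $F(x,x)=0$. In this example, however, we still have

$$\inf_{y\in X_0}\sup_{x\in X_0}F(x,y)\le\sup_{x\in X_0}F(x,x).\tag{1.2}$$

This leads us to ask *for which strongly minihedral cones cone-concavity implies* (1.2). In $\mathbb R^n$ one applies Fan's inequality to each coordinate, but we have not found the general question in the literature.

We answer it for the positive cones of Banach lattices and for order bounded mappings that are continuous in $y$. Theorem 2.1 treats arbitrary compact convex sets and includes set-valued mappings. Theorem 2.3 treats finite-dimensional sets, where the answer is different. Theorem 2.5 gives a necessary and sufficient smoothness condition for $L^p[0,1]$ on convex bodies in $\mathbb R^d$. For example, for $L^2[0,1]$-valued mappings that are Lipschitz in $y$, inequality (1.2) is true in dimension two and false in dimension three.

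Throughout, $X_0$ is a nonempty compact convex subset of a Hausdorff locally convex space. We call $X_0\subset\mathbb R^d$ a *convex body* if it has nonempty interior. The space $V$ is a real Banach lattice whose positive cone $V_+$ is strongly minihedral; that is, $V$ is Dedekind complete. Set-valued mappings have nonempty values, and their suprema are taken over the union of the values.

**Definition 1.1** ([13], [18]). Let $D\subset X_0$ and $G:X_0\to2^V$.

(i) $D$ is *self-segment-dense* if it is dense in $X_0$ and $[x,x']\cap D$ is dense in $[x,x']$ for all $x,x'\in D$.

(ii) $G$ is *lower semicontinuous* if $\{x:G(x)\subset B\}$ is closed for each closed $B\subset V$.

(iii) $G$ is *cone-concave on $D$* if
$$tG(x)+(1-t)G(x')\subset G(tx+(1-t)x')-V_+$$
whenever $t\in[0,1]$ and $x$, $x'$, $tx+(1-t)x'$ belong to $D$.

**Definition 1.2.** A *kernel* on $X_0$ is a mapping $F:X_0\times X_0\to V$ with order bounded range such that each $F(\cdot,y)$ is cone-concave on $X_0$ and each $F(x,\cdot)$ is norm continuous. It is *affine* if each $F(\cdot,y)$ is affine.

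**Definition 1.3** ([15], [17]). For $e>0$ put $V_e=\{v:|v|\le ne\text{ for some }n\}$.

(i) An element $a>0$ is an *atom* if $V_a=\mathbb Ra$. The lattice $V$ is *atomic* if every $e>0$ majorizes an atom.

(ii) A *real lattice homomorphism* is a linear functional $\phi$ with $\phi(|v|)=|\phi(v)|$ for all $v$.

(iii) For $1\le p<\infty$, $V$ is *$p$-convex* if there is $M$ such that $\|(\sum|v_j|^p)^{1/p}\|\le M(\sum\|v_j\|^p)^{1/p}$ for all finite families.

Every Banach lattice is $1$-convex, and $L^p$ is $p$-convex.

**Definition 1.4.** Let $X_0\subset\mathbb R^d$ and $g:X_0\to V$, and write $\Delta_ag(y)=g(y+a)-g(y)$. For an integer $k\ge1$ set
$$\omega_k(g,h)=\sup\|\Delta_{a_1}\cdots\Delta_{a_k}g(y)\|,$$
where $|a_j|\le h$ and all points involved lie in $X_0$. Given $\sigma:(0,1)\to(0,\infty)$, a kernel is *of class $(k,\sigma)$* if $\omega_k(F(x,\cdot),h)=O(\sigma(h))$ as $h\to0$ for each $x$. It has *smoothness $s>0$* if it is of class $(\lceil s\rceil,h^s)$.

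For $s\le1$ this is the Hölder condition in $y$. Kernels that are $C^{k-1,\alpha}$ in $y$, with $0<\alpha\le1$, have smoothness $k-1+\alpha$. For given $d,k,p$, the critical modulus will be

$$\rho(h)=\begin{cases}h^{d/p}&\text{if }kp>d\text{ or }d=1,\\ h^k\big(\log(1/h)\big)^{1/p}&\text{if }kp=d\ge2,\\ h^k&\text{if }kp<d.\end{cases}\tag{1.3}$$

The next three lemmas collect known facts.

**Lemma 1.5** ([6, Lemma 1]). *Let $D\subset X_0$ be nonempty, and let $G(x)\subset X_0$ be closed for $x\in D$. If $\operatorname{conv}E\subset\bigcup_{x\in E}G(x)$ for every finite $E\subset D$, then $\bigcap_{x\in D}G(x)\ne\emptyset$.*

**Lemma 1.6** (see [15], [17]).

(i) *Positive linear functionals on $V$ are continuous.*

(ii) *For $e>0$, the ideal $V_e$ is lattice isomorphic to $C(Q)$, with $e$ corresponding to $1$, where $Q$ is a compact Hausdorff space with a base of clopen sets. The expressions $(\sum|v_j|^p)^{1/p}$ are computed pointwise on $Q$. Every real lattice homomorphism on $C(Q)$ is a nonnegative multiple of a point evaluation.*

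(iii) *For an atom $a$, the band projection onto $\mathbb Ra$ is $v\mapsto\phi_a(v)a$, where $\phi_a$ is a positive functional that preserves arbitrary suprema and infima. If $V$ is atomic and $\phi_a(v)\le0$ for all atoms $a$, then $v\le0$.*

For a nonnegative measurable function $g$ on $\Omega\subset\mathbb R^d$, put $g^{**}(t)=t^{-1}\sup\{\int_Eg:E\subset\Omega,\ |E|\le t\}$.

**Lemma 1.7** (see [1], [16], and for (iii) [2]). *Let $\Omega\subset\mathbb R^d$ be bounded, open, and convex, and let $j\ge1$.*

(i) *If $B$ is a ball of radius $r$ and $v\in W^{j,1}(B)$, then $\int_B|v-\pi|\le C_{d,j}\,r^j\int_B|\nabla^jv|$ for some polynomial $\pi$ of degree less than $j$. Also, $\|v\|_{W^{j,1}(\Omega)}\le C_{\Omega,j}(\|v\|_1+\|\nabla^jv\|_1)$ for $v\in W^{j,1}(\Omega)$.*

(ii) *If $1<p<\infty$, then $\|g^{**}\|_{L^p(0,\infty)}\le\frac p{p-1}\|g\|_p$.*

(iii) *If $d\ge2$, then $W^{1,1}(\Omega)$ embeds in the Lorentz space $L^{d/(d-1),1}(\Omega)$; that is, $\int_0^\infty t^{-1/d}g^{**}(t)\,dt\le C_\Omega\|g\|_{W^{1,1}(\Omega)}$.*

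We now reduce a failure of (1.2) to a statement about finitely many real functions. We give $\mathbb R^d$ the Euclidean norm and $\mathbb R^m$ the maximum norm. Let $\Lambda$ be the simplex of probability vectors in $\mathbb R^m$. For points $x_1,\dots,x_m$ and $\lambda\in\Lambda$, write $x_\lambda=\sum\lambda_ix_i$.

**Lemma 1.8.** *Let $F$ be a kernel on a convex body $X_0\subset\mathbb R^d$ that violates (1.2), and let $\beta=\sup_xF(x,x)$. Choose $e>0$ with $|F-\beta|\le e$, and identify $V_e$ with $C(Q)$. Then there are a nonempty clopen set $A\subset Q$, an open convex set $\Omega$ with $\operatorname{cl}\Omega\subset\operatorname{int}X_0$, points $x_1,\dots,x_m\in\Omega$, and $\delta,L>0$ with the following property. For each $q\in A$, the function $u(y)=\big((F(x_i,y)-\beta)(q)\big)_{i=1}^m$ satisfies, at every $y\in\Omega$,*

$$|u(y)|\le1,\qquad\max_iu_i(y)\ge\delta,\qquad\sum_i\lambda_iu_i(y)\le L|x_\lambda-y|\quad\forall\lambda\in\Lambda.\tag{1.4}$$

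*Proof.* We may assume that $\beta=0$ and $0\in\operatorname{int}X_0$. The element $w=\inf_y\sup_xF(x,y)$ lies in $[-e,e]$, and $w\not\le0$. Hence $w\ge4\delta$ on a nonempty clopen set $A$ for some $\delta\in(0,1/4]$.

Put $\Omega=(1-\delta/2)\operatorname{int}X_0$. The functions $x\mapsto F(x,y)(q)$ are concave and bounded by $1$ in absolute value on $X_0$, so they have a common Lipschitz constant $L>0$ on $\Omega$. Let $x_1,\dots,x_m$ be a $(\delta/L)$-net in $(1-\delta)X_0\subset\Omega$. For $x,y\in X_0$, concavity gives
$$F(x,y)\le F((1-\delta)x,y)+2\delta e\le\bigvee_iF(x_i,y)+3\delta e.$$
Thus $w\le\bigvee_iF(x_i,y)+3\delta e$. Finite suprema in $C(Q)$ are pointwise, so the second inequality of (1.4) follows. The first holds by the choice of $e$. The third follows from $F(y,y)\le0$ and
$$\sum_i\lambda_iF(x_i,y)\le F(x_\lambda,y)\le F(y,y)+L|x_\lambda-y|e,\qquad y\in\Omega.\qquad\square$$

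In the next two lemmas $\Omega,x_1,\dots,x_m,\delta,L$ are fixed. A measurable function $u:\Omega\to\mathbb R^m$ is *admissible* if (1.4) holds for almost every $y$. Put $P=\operatorname{conv}\{x_1,\dots,x_m\}$, and fix $r_0>0$ with $r_0<\operatorname{dist}(P,\partial\Omega)$ and $Lr_0\le\delta/2$. We write $\operatorname{avg}_B$ for the mean over $B$.

**Lemma 1.9.** *If $u$ is admissible and $0<r\le r_0$, then there is $z\in P$ such that*
$$\operatorname{avg}_{B(z,r)}|u-b|\ge\delta/4\qquad\forall b\in\mathbb R^m.$$
*In particular, no admissible function is continuous.*

*Proof.* The function $\bar u(z)=\operatorname{avg}_{B(z,r)}u$ is continuous on $P$. Apply the scalar Ky Fan inequality on $\Lambda$ to $(\lambda',\lambda)\mapsto\sum_i(\lambda_i'-\lambda_i)\bar u_i(x_\lambda)$. We obtain $\lambda$ such that, for $z=x_\lambda$,
$$\max_i\bar u_i(z)\le\sum_i\lambda_i\bar u_i(z)\le Lr\le\delta/2.$$
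Here the middle inequality is the average of the third condition in (1.4). The second condition now gives $|u(y)-\bar u(z)|\ge\delta/2$ almost everywhere. Since $\operatorname{avg}_{B(z,r)}|u-\bar u(z)|\le2\operatorname{avg}_{B(z,r)}|u-b|$, the estimate follows.

A continuous $u$ is uniformly continuous on the closed $r_0$-neighborhood of $P$, so it violates the estimate for small $r$. $\square$

**Lemma 1.10.** *Let $k\ge1$ and $1\le p<\infty$. There are $c,h_0>0$ such that*
$$\|u-v\|_p+h^k\|\nabla^kv\|_p\ge c\rho(h)$$
*for every admissible $u$, every $v\in W^{k,p}(\Omega;\mathbb R^m)$, and $0<h\le h_0$.*

*Proof.* All constants below are independent of $u,v,r,h$.

First, we replace the constant $b$ in Lemma 1.9 by a polynomial map $\pi$ of degree less than $k$. By scaling and the equivalence of norms in finite dimension, there is $M$ such that
$$|\pi(y)-\pi(z)|\le M\theta\operatorname{avg}_{B(z,r)}|\pi|\qquad\text{if }|y-z|\le\theta r,\quad0<\theta\le1.$$
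Fix $\theta\in(0,1)$ with $2M\theta\le\delta/8$. Given $r\le r_0$, take $z$ from Lemma 1.9 for the radius $\theta r$, and put $B_r=B(z,r)\subset\Omega$. If $\eta=\operatorname{avg}_{B_r}|u-\pi|$ is at most $1$, then $\operatorname{avg}_{B_r}|\pi|\le2$, and so
$$\delta/4\le\operatorname{avg}_{B(z,\theta r)}|u-\pi(z)|\le\theta^{-d}\eta+\delta/8.$$
Thus $\eta\ge\min\{1,\theta^d\delta/8\}$ for every $\pi$. By Lemma 1.7(i), there is $c_1>0$ with
$$c_1r^d\le\int_{B_r}|u-v|+Cr^j\int_{B_r}|\nabla^jv|,\qquad1\le j\le k.\tag{1.5}$$
Let $g=|u-v|+h^k|\nabla^kv|$. Taking $j=k$, we get
$$\operatorname{avg}_{B_r}g\ge c(h/r)^k,\qquad h\le r\le r_0.\tag{1.6}$$
By Hölder's inequality, the choice $r=h$ gives $\|g\|_p\ge ch^{d/p}$, and the choice $r=r_0$ gives $\|g\|_p\ge ch^k$. This settles the first and third cases of (1.3).

Second, let $kp=d$ and $p>1$. Let $\kappa$ be the volume of the unit ball. By (1.6), $g^{**}(t)\ge ch^kt^{-1/p}$ for $\kappa h^d\le t\le\kappa r_0^d$. Lemma 1.7(ii) yields $\|g\|_p^p\ge ch^{kp}\log(r_0/h)$, which suffices for small $h$.

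Finally, let $p=1$ and $k=d\ge2$. We may assume that $\|u-v\|_1\le h^d\log(1/h)$, since otherwise there is nothing to prove. For small $h$ it follows that $\|v\|_1\le C$, and that $\|u-v\|_1\le c_1r^d/2$ whenever $r\ge h^{1/2}$. Put $w=|\nabla^{d-1}v|$. By (1.5) with $j=d-1$,
$$w^{**}(t)\ge ct^{-1+1/d},\qquad\kappa h^{d/2}\le t\le\kappa r_0^d.$$
Parts (iii) and (i) of Lemma 1.7 give, for small $h$,
$$c\log(1/h)\le\|w\|_{W^{1,1}(\Omega)}\le C(1+\|\nabla^dv\|_1).$$
Hence $h^d\|\nabla^dv\|_1\ge c\rho(h)$ for small $h$. $\square$

*Remark* 1.11. Averaging over small balls before using a topological theorem is the idea behind the degree theory of Brezis and Nirenberg [4] for maps of vanishing mean oscillation (VMO). Lemma 1.9 is a minimax counterpart of the approximate fixed point theorem for VMO maps in [12] and [9]. The logarithm in Lemma 1.10 is analogous to the energy of a Ginzburg–Landau vortex (see [3], [11]).

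## 2. Ky Fan minimax inequalities in Banach lattices

**Theorem 2.1.** *The following statements are equivalent.*

(a) *$V$ is atomic.*

(b) *For every $X_0$, every self-segment-dense $D\subset X_0$, and every order bounded $F:X_0\times X_0\to2^V$ such that*

&emsp;(i) *$F(x,\cdot)$ is lower semicontinuous on $X_0$ for each $x\in D$, and*

&emsp;(ii) *$F(\cdot,y)$ is cone-concave on $D$ for each $y\in D$,*

*one has*
$$\inf_{y\in X_0}\sup_{x\in D}F(x,y)\le\sup_{x\in D}F(x,x).$$

(c) *Inequality (1.2) holds for every $X_0$ and every affine kernel on $X_0$.*

*Proof.* (a)$\Rightarrow$(b). Fix an atom $a$. Put $f(x,y)=\sup\phi_a(F(x,y))$ and $\beta=\sup_{x\in D}f(x,x)$. By (i), the sets $G(x)=\{y\in X_0:f(x,y)\le\beta\}$, $x\in D$, are closed.

Let $E\subset D$ be finite. Let $H$ be the smallest subset of $D$ that contains $E$ and contains $[x,x']\cap D$ whenever it contains $x$ and $x'$. Self-segment-density gives $[x,x']\subset\operatorname{cl}H$ for $x,x'\in H$, so $\operatorname{cl}H$ is convex (compare [13, Lemma 3.1]).

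Suppose that some $y\in H$ lies in no $G(x)$ with $x\in E$. Then $\{x\in D:f(x,y)>\beta\}$ contains $E$. By (ii) and the minimality of $H$, it contains $H$. This gives $f(y,y)>\beta$, which is impossible. Hence
$$\operatorname{conv}E\subset\operatorname{cl}H\subset\bigcup_{x\in E}G(x).$$
By Lemma 1.5, $\inf_y\sup_{x\in D}f(x,y)\le\beta$. Since $a$ was arbitrary, Lemma 1.6(iii) gives (b).

(b)$\Rightarrow$(c). Take $D=X_0$.

(c)$\Rightarrow$(a). Suppose that $e>0$ majorizes no atom, and identify $V_e$ with $C(Q)$. Then $Q$ has no isolated points.

Starting with $U_0=Q$, choose by transfinite recursion nonempty clopen sets $U_\alpha$, each of which is, for every earlier set, either properly contained in it or disjoint from it. Continue for as long as possible. The sets are distinct, so the recursion stops. Let $\mathcal T$ be the resulting family. Any two of its members are nested or disjoint. We claim that
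$$\bigcup(\mathcal T\setminus\mathcal S)\text{ is dense in }Q\text{ for every chain }\mathcal S\subset\mathcal T.\tag{2.1}$$
Otherwise some nonempty clopen $W$ misses all members of $\mathcal T\setminus\mathcal S$. If some member of $\mathcal S$ does not contain $W$, take the one, $U_\alpha$, of least index, and replace $W$ by $W\setminus U_\alpha$. All later members of $\mathcal S$ lie in $U_\alpha$. Thus, in either case, each member of $\mathcal T$ contains $W$ or is disjoint from it. A nonempty proper clopen subset of $W$ then prolongs the recursion. This contradiction proves (2.1).

Let $X_0$ consist of the pairs $(s,t)\in[0,1]^{\mathcal T}\times[0,1]^{\mathcal T}$ such that
$$\sum_{W\in\mathcal T,\,W\subset U}s_W\le t_U\quad\text{for all }U,\qquad t_U+t_W\le1\quad\text{whenever }U\cap W=\emptyset.$$
This set is convex and compact in the product topology. Choose a continuous $\psi:[0,1]\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[3/4,1]$. For $x=(s,t)$ and $y=(s',t')$ define
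$$F(x,y)=\sum_{U\in\mathcal T}s_U\,\psi(t'_U)\,1_U.$$
Since $\sum_Us_U\le t_Q\le1$, for fixed $x$ the series converges in the supremum norm of $C(Q)$, and hence in $V$, uniformly in $y$. So $F$ is an affine kernel with $0\le F\le e$.

First, we estimate the diagonal. Fix $x=(s,t)$ and $q\in Q$. The sets $U\in\mathcal T$ with $q\in U$ and $t_U<3/4$ form a chain. Any nonempty finite part of this chain has a largest member $U$, so its weights $s_W$ add up to at most $t_U<3/4$. Therefore $F(x,x)\le\frac34e$.

Second, fix $y=(s',t')$. The family $\mathcal S=\{U:t'_U>1/2\}$ has no two disjoint members, so it is a chain. For $W\in\mathcal T\setminus\mathcal S$, let $s$ be the unit mass at $W$, and let $t_U$ be $1$ if $U\supset W$ and $0$ otherwise. Then $x=(s,t)\in X_0$ and $F(x,y)=1_W$. By (2.1), $\sup_xF(x,y)=e$. This holds for every $y$, so (1.2) fails. $\square$

*Remark* 2.2. Suppose in (b) that each $F(\cdot,y)$ is also lower semicontinuous at the points of $X_0\setminus D$, as in [18, Theorem 2.1]. Since $V_+$ is closed, $\sup_{x\in D}F(x,y)=\sup_{x\in X_0}F(x,y)$. Thus, among Dedekind complete Banach lattices, the atomic ones are exactly those in which that theorem survives, in the form (1.2), when proper cone-quasiconcavity is replaced by cone-concavity for order bounded mappings.

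The set $X_0$ constructed above is infinite-dimensional. In finite dimension a larger class of lattices appears.

**Theorem 2.3.** *The following statements are equivalent.*

(a) *The real lattice homomorphisms separate the points of $V$.*

(b) *Inequality (1.2) holds for every kernel on every finite-dimensional $X_0$.*

(c) *Inequality (1.2) holds for every affine kernel on $[-1,1]$.*

*Proof.* (a)$\Rightarrow$(b). Suppose that $F$ violates (1.2). Then $X_0$ is not a point, so it is a convex body in its affine hull. Apply Lemma 1.8, and choose a real lattice homomorphism $\phi$ with $\phi(1_A)\ne0$. On $C(Q)$, $\phi$ is a positive multiple of the evaluation at some $q\in A$. Since $\phi$ is norm continuous, the admissible function associated with $q$ is continuous. This contradicts Lemma 1.9.

(b)$\Rightarrow$(c) is clear.

(c)$\Rightarrow$(a). If (a) fails, then all real lattice homomorphisms vanish at some $v\neq0$, and hence at $e=|v|$. Identify $V_e$ with $C(Q)$.

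First, we show that for each $\varepsilon>0$, every $q\in Q$ has a clopen neighborhood $U$ with $\|1_U\|<\varepsilon$. Suppose that this fails for some $q$ and $\varepsilon$. If $v\in V_e$ and $|v(q)|>\tau>0$, then $|v|\ge\tau1_U$ for some clopen $U\ni q$. Consequently $|v(q)|\le\|v\|/\varepsilon$ on $V_e$, and
$$\phi(v)=\sup_n\,(v\wedge ne)(q)$$
is finite for $v\in V_+$. It is additive because
$$(v+w)\wedge ne\le v\wedge ne+w\wedge ne\le(v+w)\wedge2ne.$$
Hence it extends to a positive linear functional on $V$. If $v\wedge w=0$, then $\min\{(v\wedge ne)(q),(w\wedge ne)(q)\}=0$ for all $n$, so $\min\{\phi(v),\phi(w)\}=0$. Thus $\phi$ is a lattice homomorphism with $\phi(e)=1$, a contradiction.

By compactness, there are successively finer finite clopen partitions $\mathcal P_n$ of $Q$ with $\|1_U\|\le1/n$ for $U\in\mathcal P_n$. Choose nondegenerate closed intervals $I_{n,U}\subset[-1/2,1/2]$ that are disjoint for fixed $n$ and satisfy $I_{n+1,W}\subset I_{n,U}$ when $W\subset U$. Let $t_{n,U}$ be their midpoints. With the convention $\operatorname{sgn}0=1$, set
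$$T_n(y)=\sum_{U\in\mathcal P_n}\operatorname{sgn}(t_{n,U}-y)1_U,\qquad y\in[-1,1].$$
For $n'>n$, the functions $T_{n'}(y)$ and $T_n(y)$ agree on each $U\in\mathcal P_n$ with $y\notin I_{n,U}$. Hence $\|T_{n'}(y)-T_n(y)\|\le2/n$, and $T_n(y)$ converges to some $T(y)$ with $|T(y)|=e$.

Fix $n$. When $|y-y'|$ is small enough, the segment $[y,y']$ contains at most one of the points $t_{n,U}$. Then $\|T_n(y)-T_n(y')\|\le2/n$ and $\|T(y)-T(y')\|\le6/n$. So $T$ is continuous.

Now $F(x,y)=(x-y)T(y)$ is an affine kernel that vanishes on the diagonal. If $|y|\le1/2$, the choices $x=y\pm1/2$ give $\sup_xF(x,y)\ge e/2$. If $|y|>1/2$, then $T(y)=-(\operatorname{sgn}y)e$ and $F(0,y)\ge e/2$. Thus (1.2) fails. $\square$

*Remark* 2.4. The spaces $c_0$ and $\ell^p$ are atomic. The space $L^\infty[0,1]$ is not atomic, but it is a space $C(Q)$ and so satisfies Theorem 2.3(a). Hence finite dimensionality cannot be dropped from Theorem 2.3(b). The spaces $L^p[0,1]$ with $p<\infty$ have no nonzero real lattice homomorphisms, so there (1.2) fails already on an interval.

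For these last spaces, we determine how much smoothness restores the inequality.

**Theorem 2.5.** *Let $X_0\subset\mathbb R^d$ be a convex body, let $k\ge1$ be an integer, let $1\le p<\infty$, and let $\sigma:(0,1)\to(0,\infty)$. With $\rho$ as in (1.3), the following statements are equivalent.*

(a) $\liminf_{h\to0}\sigma(h)/\rho(h)=0$.

(b) *Inequality (1.2) holds for every $p$-convex $V$ and every kernel of class $(k,\sigma)$ on $X_0$.*

(c) *Inequality (1.2) holds for $V=L^p[0,1]$ and every affine kernel of class $(k,\sigma)$ on $X_0$.*

*Proof.* (a)$\Rightarrow$(b). Suppose that a kernel $F$ of class $(k,\sigma)$ violates (1.2), and take the data of Lemma 1.8.

First, we pass from $V$ to an $L^p$-space by the usual Hahn–Banach argument for $p$-convex lattices. For $f\in C(Q)$ let
$$N(f)=\inf\Big\{\sum_j\|v_j\|^p:\ v_j\in C(Q),\ f\le\sum_j|v_j|^p\Big\},$$
where the sums are finite and the norm is that of $V$. The functional $N$ is sublinear and vanishes on nonpositive functions. By $p$-convexity, $N(1_A)>0$. Choose a linear functional $\mu\le N$ with $\mu(1_A)=N(1_A)$. It is positive, so it is a finite Radon measure on $Q$, and
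$$\mu(A)>0,\qquad\|v\|_{L^p(\mu)}\le\|v\|\quad\forall v\in C(Q).\tag{2.2}$$
The map $y\mapsto(F(x_i,y)-\beta)_{i=1}^m$ is therefore continuous into $L^p(\mu;\mathbb R^m)$. So it equals $u(y,\cdot)$, for almost every $y$, for some $u\in L^p(X_0\times Q;\mathbb R^m)$. Conditions (1.4) define a closed subset of $\Omega\times\mathbb R^m$. By Fubini's theorem, $u(\cdot,q)$ is admissible for $\mu$-almost every $q\in A$.

Second, we smooth $u$ in the variable $y$ by Steklov means. Extend $u$ by zero outside $X_0$. For $kh<\operatorname{dist}(\Omega,\partial X_0)$, put $\tau=h/(k\sqrt d)$ and
$$Ju(y)=\int_{[0,1]^d}u(y+\tau t)\,dt,\qquad v=u-(I-J^k)^ku=\sum_{j=1}^k(-1)^{j+1}\binom kjJ^{kj}u.$$
On $\Omega$ these expressions involve only points of $X_0$. The operator $J^k-I$ is an average of operators $\Delta_a$ with $|a|\le h$. So, up to sign, $u-v$ is an average of $k$-th order differences of $u$ with steps of length at most $h$.

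Moreover, $\partial_lJ=\tau^{-1}\Delta_{\tau b_l}J_l$, where $b_l$ is the $l$-th basis vector and $J_l$ is the corresponding average over the face $t_l=0$. All these operators commute, and each term of $v$ contains at least $k$ factors $J$. Hence $v(\cdot,q)\in W^{k,p}(\Omega;\mathbb R^m)$ for almost every $q$. Also, each $k$-th order derivative of $J^{kj}u$ is $\tau^{-k}$ times an average of translates of a $k$-th order difference of $u$ with steps of length $\tau$. By Minkowski's inequality and (2.2),
$$\|u-v\|_{L^p(\Omega\times Q)}+h^k\|\nabla^kv\|_{L^p(\Omega\times Q)}\le C\max_i\omega_k(F(x_i,\cdot),h)\le C'\sigma(h)$$
for all small $h$. By Lemma 1.10, applied for almost every $q\in A$, the left side is at least $c\mu(A)^{1/p}\rho(h)$. This contradicts (a).

(b)$\Rightarrow$(c) is clear.

(c)$\Rightarrow$(a). If (a) fails, then $\rho=O(\sigma)$. It is therefore enough to find an affine kernel of class $(k,\rho)$ that violates (1.2). Translations and dilations preserve this class, so we may assume that $X_0$ contains the closed ball of radius $2$ about $0$. We may also replace $L^p[0,1]$ by the lattice isometric space $L^p(B(0,1))$. Define
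$$F(x,y)(\xi)=\Big\langle\frac{\xi-y}{|\xi-y|},\,x-y\Big\rangle,\qquad\xi\in B(0,1)\setminus\{y\}.\tag{2.3}$$
This mapping is uniformly bounded, affine in $x$, and zero on the diagonal. It is norm continuous in $y$ by dominated convergence.

At $x=\xi+(\xi-y)/|\xi-y|\in X_0$, the right side of (2.3) equals $1+|\xi-y|$. Using a countable dense set of points $x$, we see that the order supremum $\sup_xF(x,y)$ is at least $1$ for every $y$. So (1.2) fails.

The $k$-th order derivatives of (2.3) in $y$ are bounded by $C|\xi-y|^{-k}$. We use this bound when $|\xi-y|>2kh$ and the boundedness of $F$ otherwise. For steps $|a_j|\le h$ in the variable $y$, we obtain
$$|\Delta_{a_1}\cdots\Delta_{a_k}F(x,y)(\xi)|\le C\min\{1,h^k|\xi-y|^{-k}\}.$$
If $d\ge2$ and $R=\operatorname{diam}X_0$, it follows for small $h$ that
$$\omega_k(F(x,\cdot),h)^p\le C\int_0^R\min\{1,(h/r)^{kp}\}\,r^{d-1}\,dr\le C'\rho(h)^p.\tag{2.4}$$
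If $d=1$, then $F(x,y)(\xi)=\operatorname{sgn}(\xi-y)(x-y)$. The differences are then $O(h)$ for $|\xi-y|>kh$ and bounded elsewhere. Hence $\omega_k(F(x,\cdot),h)^p\le Ch=C\rho(h)^p$. $\square$

For power moduli, Theorem 2.5 takes the following form.

**Corollary 2.6.** *Let $X_0\subset\mathbb R^d$ be a convex body, let $s>0$, and let $1\le p<\infty$.*

(i) *Inequality (1.2) holds for all $L^p[0,1]$-valued kernels of smoothness $s$ on $X_0$ if and only if*
$$sp>d,\qquad\text{or}\qquad s\text{ is an integer and }sp=d\ge2.\tag{2.5}$$
*In that case it holds for such kernels in every $p$-convex $V$.*

(ii) *Inequality (1.2) holds for all kernels of smoothness $s$ on $X_0$, in every Dedekind complete Banach lattice, if and only if $s>d$ or $s=d\ge2$.*

*Proof.* Take $k=\lceil s\rceil$ and $\sigma(h)=h^s$. In the first case of (1.3), condition (a) of Theorem 2.5 means $sp>d$. In the second it means $s=k$, and in the third it never holds. This proves (i). Taking $p=1$ gives (ii). $\square$

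*Remark* 2.7. For $s\le1$, the condition $sp>d$ is the one in Kolmogorov's continuity criterion, which makes its sufficiency plausible. Corollary 2.6 shows that this threshold cannot be lowered, even for affine kernels, and it decides every endpoint. For instance, on a planar convex body, (1.2) holds for Lipschitz kernels in $L^2[0,1]$ and fails for $\frac12$-Hölder kernels in $L^4[0,1]$, although $sp=2$ in both cases.

## 3. Applications

We first consider a vector variational inequality. For $T=(T_1,\dots,T_d):X_0\to V^d$ and $z\in\mathbb R^d$, write $\langle Ty,z\rangle=\sum_lz_lT_l(y)$. The gap $\sup_x\langle Ty,y-x\rangle$ is nonnegative, and it vanishes exactly when $\langle Ty,x-y\rangle\ge0$ for all $x\in X_0$. The example in the introduction shows that such a point $y$ need not exist.

**Theorem 3.1.** *Let $X_0\subset\mathbb R^d$ be a convex body, and let $T_1,\dots,T_d:X_0\to V$ be continuous and order bounded. Suppose that one of the following conditions holds.*

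(i) *The real lattice homomorphisms separate the points of $V$.*

(ii) *$V$ is $p$-convex, each $T_l$ is of class $C^{k-1,\alpha}$ with $0<\alpha\le1$, and $s=k-1+\alpha$ satisfies (2.5).*

*Then*
$$\inf_{y\in X_0}\sup_{x\in X_0}\langle Ty,y-x\rangle=0.$$

*Proof.* The mapping $F(x,y)=\langle Ty,y-x\rangle$ is an affine kernel that vanishes on the diagonal. Under (ii) it has smoothness $s$. Apply Theorem 2.3 or Corollary 2.6. $\square$

The logarithmic case of Theorem 2.5 gives a form of Brouwer's theorem in which nothing is assumed about sample paths.

**Theorem 3.2.** *Let $X_0\subset\mathbb R^d$ be a convex body, with $d\ge2$. Let $f(y)$, $y\in X_0$, be $X_0$-valued random variables on a common probability space. Suppose that*
$$\mathbb E|f(y)-f(y')|^d\le\gamma(|y-y'|),$$
*where $\gamma\ge0$ is nondecreasing and*
$$\liminf_{h\to0}\frac{\gamma(h)}{h^d\log(1/h)}=0.$$
*Then, for every countable dense set $D\subset X_0$,*
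$$\inf_{y\in D}|f(y)-y|=0\qquad\text{almost surely}.$$

*Proof.* Let $V=L^d(\mathbb P)$ and $F(x,y)=\langle f(y)-y,x-y\rangle$. The hypotheses imply that $\gamma(h)\to0$. So $F$ is an affine kernel of class $(1,\sigma)$, with $\sigma(h)=\gamma(h)^{1/d}+h$, and Theorem 2.5 applies with $k=1$ and $p=d$.

Since $f(y)$ takes values in $X_0$, we have $\sup_xF(x,y)\ge|f(y)-y|^2$. Thus the order infimum of the functions $|f(y)-y|^2$, $y\in X_0$, is zero. The random variable $\inf_{y\in D}|f(y)-y|^2$ is a lower bound for these functions when $y\in D$. By norm continuity it is a lower bound for all of them, so it vanishes almost surely. $\square$

*Remark* 3.3. The condition on $\gamma$ cannot be relaxed to $\gamma(h)=O(h^d\log(1/h))$. Let $X_0$ be the closed ball of radius $2$ about $0$, let $\xi$ be uniformly distributed in the unit ball, and put $f(y)=\xi+(\xi-y)/|\xi-y|$. The computation in (2.4) gives $\mathbb E|f(y)-f(y')|^d\le Ch^d\log(1/h)$ for $|y-y'|\le h\le1/2$. However, $|f(y)-y|\ge1$ almost surely for every $y$.

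## References

1. R. A. Adams and J. J. F. Fournier, *Sobolev Spaces*, 2nd ed., Academic Press, Amsterdam, 2003.
2. A. Alvino, *Sulla diseguaglianza di Sobolev in spazi di Lorentz*, Boll. Un. Mat. Ital. A (5) **14** (1977), 148–156.
3. F. Bethuel, H. Brezis, and F. Hélein, *Ginzburg–Landau Vortices*, Birkhäuser, Boston, 1994.
4. H. Brezis and L. Nirenberg, *Degree theory and BMO, I: Compact manifolds without boundaries*, Selecta Math. (N.S.) **1** (1995), 197–263.
5. S. Drapeau, M. Karliczek, M. Kupper, and M. Streckfuß, *Brouwer fixed point theorem in $(L^0)^d$*, arXiv:1305.2890.
6. K. Fan, *A generalization of Tychonoff's fixed point theorem*, Math. Ann. **142** (1960/61), 305–310.
7. K. Fan, "A minimax inequality and applications" in *Inequalities III*, Academic Press, New York, 1972, 103–113.
8. F. Ferro, *A minimax theorem for vector-valued functions*, J. Optim. Theory Appl. **60** (1989), 19–31.
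9. H. Fu and W. Wang, *A note on an approximate fixed point theorem for VMO maps*, preprint, 2026, arXiv:2606.15670.
10. T. Guo, X. Mu, and Q. Tu, *The random KKM mapping principle and its applications*, preprint, 2026, arXiv:2611.18408.
11. R. L. Jerrard, *Lower bounds for generalized Ginzburg–Landau functionals*, SIAM J. Math. Anal. **30** (1999), 721–746.
12. E. Lanconelli and F. Uguzzoni, *Degree theory for VMO maps on metric spaces and applications to Hörmander operators*, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) **1** (2002), 569–601.
13. S. László and A. Viorel, *Densely defined equilibrium problems*, J. Optim. Theory Appl. **166** (2015), 52–75.
14. Z. F. Li and S. Y. Wang, *A type of minimax inequality for vector-valued mappings*, J. Math. Anal. Appl. **227** (1998), 68–80.
15. J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces II: Function Spaces*, Springer, Berlin, 1979.
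16. V. Maz'ya, *Sobolev Spaces with Applications to Elliptic Partial Differential Equations*, 2nd ed., Springer, Heidelberg, 2011.
17. P. Meyer-Nieberg, *Banach Lattices*, Springer, Berlin, 1991.
18. C.-L. Zhang, *Ky Fan minimax inequalities for set-valued mappings on dense sets*, Ann. Funct. Anal. **10** (2019), no. 4, 496–508.
19. Y. Zhang and S. J. Li, *Ky Fan minimax inequalities for set-valued mappings*, Fixed Point Theory Appl. **2012**, no. 64.
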